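# Optimal Communication for Anonymous Distributed Frequency Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company without a trusted server can still collect accurate frequency statistics if its users secret-share their data, but each user then sends far more than her own item. We prove that this overhead is unavoidable for unconditional security against a colluding majority, and we determine its size. Suppose that $n$ users hold items from a domain of size $N$, and that $t\ge n/2$ of them may collude with the server. Estimating the frequencies with squared error $\Delta$, while hiding who holds which item, requires
$$\Omega\Big(\frac{n}{n-t}\,\log\binom{s+N}{s}\Big),\qquad s=\min\{n,\lceil 1/\Delta\rceil\},$$
privately exchanged bits per user. The bound holds for arbitrary interaction and free public broadcast. Sampling followed by packed secret sharing attains it, up to a small additive term. In particular, anonymously publishing $n$ messages of $\ell\ge2\log n$ bits costs $\Theta(n^3\ell/(n-t))$ private bits in total, so Chaum's dining cryptographers network is optimal under maximal collusion. For large domains, we extend the lower bound to differentially oblivious shuffling and, in a weaker form, to ordinary differential privacy.

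## 1 Introduction

Online services rely on knowing how often each setting, location or search term occurs among their users. Differential privacy (DP) offers two standard ways to collect such statistics. The local model needs a very large population, and the centralized model needs a server that everyone trusts. A small company may have neither.

Yang *et al.* [1] address this problem with sampling and additive secret sharing. In their protocol $\mathtt{DPDS}$, each user keeps her one-hot vector with some probability and shares the result among all users. The server learns only the histogram of the sample, and no computational assumption is needed. However, a user with a $\log N$-bit item sends about $nN\log n$ bits. The authors therefore add a second sampling stage, which reduces the number of coordinates and of shares at the price of accuracy, leakage and a second server. This raises the question of how much communication the task itself requires.

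Any secure computation of a histogram is *anonymous*: the adversary cannot tell which honest user holds which item. Over a large domain, computing the exact histogram anonymously is the same as implementing a shuffler. The classical unconditional solution is Chaum's dining cryptographers network (DC-net) [2]. To publish $n$ messages of $\ell$ bits, it uses about $n\ell$ secret bits for every pair of users [3]. The closest lower bounds concern one-shot aggregation [4] or a single sender [5]. They leave open whether interaction, relaying or additional servers would let many messages share this cost.

In this work, we show that the cost cannot be shared. When half of the users may collude, the private traffic of an average user must be as long, up to a constant, as the description of the *entire output*. It grows by a further factor $n/(n-t)$ as the coalition grows (Theorem 3.2). A compressed form of $\mathtt{DPDS}$ matches this bound across accuracy levels (Theorem 3.1). For large domains, allowing a constant amount of differentially private leakage about ownership saves only a constant factor (Theorem 3.3). Finally, suppose that anonymity is dropped and only DP against a $0.51$ fraction of the users is required. Then the accuracy of a trusted curator on long items still costs about $\sqrt n$ times the item length (Theorem 3.4).

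The main proof splits the users into two halves and removes a few of the links between them. We show that the remaining conversation cannot reveal which half holds a given item, although it reveals the item itself. An entropy inequality then forces the removed links to carry a constant fraction of the information in all such items together.

Section 2 fixes the model, and Section 3 contains the protocol and all proofs. Section 4 compares costs, Section 5 discusses earlier work, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Problem Definition

There are $n\ge2$ users, and user $i$ holds an item $v_i\in[N]$, where $N\ge2$. The frequency vector is $\boldsymbol\psi=\frac1n\sum_i\mathbf e_{v_i}$. A protocol has *error* $\Delta$ if its estimate satisfies $\mathbb E\|\widehat{\boldsymbol\psi}-\boldsymbol\psi\|_2^2\le\Delta$ on every input. Logarithms are in base 2. We use the following model.

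- Every two users share a private *link*. There are also public coins and a public *board*, which together represent the untrusted server. The output is computed from them.
- A protocol is a finite sequence of steps with finite message sets. In each step, a prescribed user sends a possibly empty message on a prescribed link or on the board. Empty messages allow random and adaptive communication patterns. Pairwise keys count as messages, and there is no trusted dealer.
- The adversary is static, honest-but-curious and computationally unbounded. It controls a *coalition* of at most $t\le n-2$ users. Its *view* consists of their items, coins and links, the public coins and the board.

As is usual in secure aggregation [7], the server may thus collude with users. Yang *et al.* exclude such collusion, but the secret sharing in $\matht{DPDS}$ is anonymous even when it occurs.

The record of each link is written in a prefix-free code, which may depend on the public coins. When the public coins fix the message lengths, this is just the number of bits sent. A protocol has *cost* $b$ if, on every input, the expected total length of these records is at most $nb$. The board is free.

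The *two-server variant* adds two parties without inputs, each linked to everyone. Here $t\ge n/2$, a coalition may also contain one of the servers, and the link between the servers is free.

Throughout, we write
$$h=n-t,\qquad s=\min\{n,\lceil1/\Delta\rceil\},\qquad \Lambda=\log\binom{s+N}{s},$$
with $s=n$ if $\Delta=0$. We also write
$$\omega=\begin{cases} n/(n-t)&\text{if } t\ge n/2,\\ 1/(n-2t)&\text{if } t<n/2,\end{cases}$$
except that $\omega=1$ in the two-server variant.

### 2.2 Differential Privacy and Anonymity

Two distributions $\mu,\mu'$ are *$(\epsilon,\delta)$-close* if $\mu(E)\le e^\epsilon\mu'(E)+\delta$ for every event $E$, and likewise with $\mu$ and $\mu'$ interchanged. The ends of a chain of $r$ such pairs are $(r\epsilon,re^{r\epsilon}\delta)$-close.

**Definition 2.1.** A protocol is *$(\epsilon,\delta)$-differentially private* if every coalition has $(\epsilon,\delta)$-close views on any two inputs that differ in the item of one user outside it. It is *$(\epsilon,\delta)$-anonymous* if the same holds for inputs that differ by exchanging the items of two users outside it.

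The second notion is the differential obliviousness used for shuffling in [6]. Consider any mechanism whose output distribution depends only on the histogram. A protocol that securely computes it with simulation error $\eta$ is $(0,2\eta)$-anonymous.

Dividing the parties into two sides gives a two-party protocol. Its transcript consists of the public coins, the board and the links crossing between the sides. We use the following consequence of the product formula for transcripts [8, Lemma 2.10].

**Proposition 2.1.** *In a two-party protocol, given the inputs and the transcript so far, the law of a party's next message does not depend on the other party's input or strategy.*

### 2.3 Packed Secret Sharing

Let $1\le g\le r$, and fix $g+r$ distinct points of a field $\mathbb F_q$. To share $g$ field elements among $r$ parties [9], choose a uniform polynomial of degree less than $r$ that takes these values at the first $g$ points. The shares are its values at the other $r$ points. Longer vectors are padded and shared in blocks of $g$ elements. Interpolation gives the following.

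**Proposition 2.2.** *The scheme is linear, and the $r$ shares determine the secret. Any $r-g$ shares are uniform and independent of the secret. Together with the secret, they determine the remaining shares.*

## 3 Proposed Solution

We proceed in three steps.

1. We compress $\mathtt{DPDS}$ using known tools.
2. We prove that no anonymous protocol does asymptotically better.
3. We examine whether weaker privacy requirements avoid the cost.

### 3.1 Distributed Sampling with Packed Shares

Let $\mathcal H$ be the set of nonnegative integer vectors of length $N$ whose sum is at most $\min\{n,12s\}$. Each of them is a sum of twelve vectors of sum at most $s$, so $|\mathcal H|\le2^{12\Lambda}$.

Choose a prime $q\in(2n,4n]$ and put $d=\lceil24\Lambda/\log q\rceil$. A random matrix in $\mathbb F_q^{d\times N}$ maps two given vectors of $\mathcal H$ to the same point with probability $q^{-d}$. By a union bound, some such matrix $\mathbf F$ is injective on $\mathcal H$.

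For $0\le\delta\le1/2$, put $r=\min\{n,\lceil8(n/h)\ln(1/\delta)\rceil\}$. Let $g=h$ if $r=n$, and $g=\lceil rh/(2n)\rceil$ otherwise. Let $p=\min\{1,2/(n\Delta)\}$.

**Algorithm 1: Packed distributed sampling**

1. The public coins select a uniformly random committee of $r$ users.
2. *[User side]* User $i$ takes $\mathbf F\mathbf e_{v_i}$ with probability $p$, and $\mathbf 0$ otherwise. She sends packed shares of this vector to the committee.
3. *[Committee side]* Each member posts the sum of the shares she received.
4. *[Server side]* The server reconstructs the sum and finds its preimage $\mathbf c\in\mathcal H$, taking $\mathbf c=\mathbf 0$ if there is none. It outputs the Euclidean projection of $\mathbf c/(pn)$ onto the probability simplex.

**Theorem 3.1.** *Algorithm 1 is $(0,\delta)$-anonymous, has error $\Delta$, and has cost*
$$O\Big(\frac nh\big(\Lambda+\min\{h,\log(1/\delta)\}\log n\big)\Big).$$
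*With two servers as the committee and $g=1$, it is $(0,0)$-anonymous and has cost $O(\Lambda+\log n)$.*

**Privacy analysis:** At least $g$ committee members are honest, except with probability $\delta$. This is certain when $r=n$, and otherwise follows from the Chernoff bound $e^{-rh/(8n)}\le\delta$ for sampling without replacement.

Fix such a committee, and give the adversary exactly $r-g$ shares of every honest user's vector, including the shares it already holds. By Proposition 2.2, these are uniform and independent of the vectors. They determine the board once the sum of the honest vectors and the coalition's own data are known. The law of that sum does not change when two honest users exchange items. The same argument applies to two servers.

**Utility analysis:** If the sampled count vector lies in $\mathcal H$, it is recovered. This case contributes at most $(1-p)/(pn)\le\Delta/2$ to the error.

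The other case requires $12s<n$, and hence $s\ge1/\Delta$ and $pn\le2s$. By the Chernoff bound, it has probability at most $2^{-12s}$. The simplex has squared diameter 2, so this case contributes at most $2^{1-12s}\le\Delta/2$.

**Complexity analysis:** Each user privately sends at most $r\lceil d/g\rceil\le2nd/h+r$ field elements, or $2d$ with two servers. This gives the stated costs. We do not optimize the running time of the decoder. ∎

### 3.2 Lower Bound for Anonymous Protocols

**Theorem 3.2.** *There are absolute constants $c,s_0>0$ with the following property. If $s\ge s_0$ and $\delta\le1/(10n)$, then every $(0,\delta)$-anonymous protocol with error $\Delta$ has cost at least $c\,\omega\Lambda$. This also holds in the two-server variant.*

*Discussion.* For $t\ge n/2$, Theorems 3.1 and 3.2 agree up to an absolute constant whenever $\Lambda=\Omega(\min\{h,\log(1/\delta)\}\log n)$. We prove the lower bound by analyzing two parties first and then reducing to that case.

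#### 3.2.1 Two Parties with a Hidden Channel

Consider a two-party protocol with random, possibly dependent, inputs $X_L$ and $X_R$. Declare a fixed set of its steps *hidden*, and let $Z$ be their messages. Let $W=(W_0,W_1,\dots)$ list the public coins $W_0$ and then the remaining messages in order.

**Lemma 3.1.** *Let $X_R'$ be any random variable, jointly distributed with the execution, such that $(X_R',W)$ has the same law as $(X_R,W)$. Then*
$$H(W\mid X_L,X_R')\le H(W\mid X_L,X_R)+2H(Z\mid W_0).$$

*Proof.* Let $Z_{<\tau}$ be the hidden messages that precede $W_\tau$. If the left party sends $W_\tau$, then
$$\begin{aligned}
H(W_\tau\mid W_{<\tau},X_L,X_R')&\le H(W_\tau\mid W_{<\tau},X_L)\\
&=H(W_\tau\mid W_{<\tau},Z_{<\tau},X_L)+I(W_\tau;Z_{<\tau}\mid W_{<\tau},X_L)\\
&\le H(W_\tau\mid W_{<\tau},X_L,X_R)+I(W_\tau;Z\mid W_{<\tau},X_L).
\end{aligned}$$
In the last line, Proposition 2.1 lets us add $X_R$ to the conditioning, and we then drop $Z_{<\tau}$.

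If the right party sends $W_\tau$, equality in law gives
$$H(W_\tau\mid W_{<\tau},X_L,X_R')\le H(W_\tau\mid W_{<\tau},X_R')=H(W_\tau\mid W_{<\tau},X_R),$$
and we continue symmetrically. For the public coins, $H(W_0\mid X_L,X_R')\le H(W_0)=H(W_0\mid X_L,X_R)$.

Now sum over $\tau$. By the chain rule, the mutual information terms total at most
$$I(W;Z\mid W_0,X_L)+I(W;Z\mid W_0,X_R)\le2H(Z\mid W_0).\qquad∎$$

We apply the lemma to inputs made of $k$ *slots*. Slot $j$ has a payload $Y_j\in[M]$ and a side $\sigma_j\in\{0,1\}$, all independent and uniform. If $\sigma_j=0$, the $j$-th entries of $X_L$ and $X_R$ are $Y_j$ and $\bot$, respectively. If $\sigma_j=1$, they are $\bot$ and $Y_j$.

**Lemma 3.2.** *Suppose that:*

1. *for every fixed $(Y,\sigma)$, flipping one $\sigma_j$ gives $(\epsilon,\delta)$-close laws of $W$;*
2. *some function $\widehat Y$ of $W$ satisfies $\sum_j\Pr[\widehat Y_j=Y_j]\ge\pi k$.*

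*If $0<\theta\le e^{-\epsilon}(\pi-\delta)/4$ and $M\ge(e/(2\theta))^4$, then $H(Z\mid W_0)\ge\frac14\theta k\log M$.*

*Proof.* Let $G=\{j:\widehat Y_j=Y_j\}$ and $\Xi=(W,Y,\sigma_{[k]\setminus G})$. Draw $\sigma'$ as a conditionally independent copy of $\sigma$ given $\Xi$. Let $X_R'$ be the right input defined by $(Y,\sigma')$. It satisfies the hypothesis of Lemma 3.1. Put
$$D=\{j:\sigma_j=1,\ \sigma_j'=0\},\qquad \theta'=\mathbb E|D|/k.$$
Since $\sigma'$ agrees with $\sigma$ outside $G$, we have $D\subseteq G$.

We first show that $\theta'\ge\theta$. On the event $j\in G$, the variable $\Xi$ is a function of $(W,Y,\sigma_{-j})$. Therefore
$$\Pr[j\in D]=\mathbb E\big[\mathbf 1_{j\in G}\operatorname{Var}(\sigma_j\mid\Xi)\big]\ge\mathbb E\big[\mathbf 1_{j\in G}\operatorname{Var}(\sigma_j\mid W,Y,\sigma_{-j})\big].$$
Fix $(Y,\sigma_{-j})$. Let $\mu_0,\mu_1$ be the laws of $W$ for the two values of $\sigma_j$, and let $E=\{w:\widehat Y_j(w)=Y_j\}$. The last expectation becomes
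$$\frac12\sum_{w\in E}\frac{\mu_0(w)\mu_1(w)}{\mu_0(w)+\mu_1(w)}\ge\frac14\sum_{w\in E}\min\{\mu_0(w),\mu_1(w)\}.$$
Closeness gives $\sum_{E}\min\{\mu_0,e^\epsilon\mu_1\}\ge\mu_0(E)-\delta$, and the same with the indices interchanged. The right side is thus at least
$$\frac{e^{-\epsilon}}4\Big(\frac{\mu_0(E)+\mu_1(E)}2-\delta\Big).$$
Averaging over $(Y,\sigma_{-j})$ and $j$ proves $\theta'\ge\theta$.

Next, write $X=(X_L,X_R)$ and $X^*=(X_L,X_R')$. Knowing $X^*$ is equivalent to knowing $\sigma$, $\sigma'$ and the payloads outside $D$. By symmetry, $\sigma$ and $\sigma'$ differ in $2\theta'k$ places on average. With $h_2$ denoting binary entropy, it follows that
$$H(X^*)\le k+kh_2(2\theta')+(1-\theta')k\log M,\qquad H(X)=k+k\log M.$$
Since $D\subseteq G$, the missing payloads can be read from $W$. So $(W,X^*)$ determines $X$, and $H(W,X^*)\ge H(W,X)$. Lemma 3.1 now gives
$$2H(Z\mid W_0)\ge H(W\mid X^*)-H(W\mid X)\ge H(X)-H(X^*)\ge k\big(\theta'\log M-h_2(2\theta')\big).$$
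Finally, $h_2(2\theta')\le2\theta'\log\frac{e}{2\theta'}\le\frac12\theta'\log M$ by the assumption on $M$. ∎

#### 3.2.2 From Many Users to Two Parties

Let $\mathcal L$ be a set of $\lfloor n/2\rfloor$ users and $\mathcal R$ the remaining users. In the two-server variant, one server joins each side. We hide some of the crossing links. Then $W$ consists of the public coins, the board and the other crossing links. Call an exchange of two users' items *safe* if, on every input, the laws of $W$ before and after it are $(\epsilon,\delta)$-close.

**Lemma 3.3.** *Fix an $(\epsilon,\delta)$-anonymous protocol of cost $b$ and an input distribution. The hidden links can be chosen so that $H(Z\mid W_0)\le5b/\omega$, and every exchange between $\mathcal L$ and $\mathcal R$ is a product of at most five safe exchanges.*

*Proof.* An exchange is safe if some allowed coalition sees all of $W$ and contains neither of the two users. We choose the hidden links at random, so that the second claim always holds and each link is hidden with probability at most $5/(n\omega)$. Some choice then has expected hidden length at most $5b/\omega$, and this length bounds $H(Z\mid W_0)$.

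*Case $t\ge n/2$.* Choose a uniform user $i\in\mathcal L$ and a uniform set $B\subseteq\mathcal R$ of size $h-1\ge1$. Hide the links between $i$ and $B$. A crossing link is hidden with probability $(h-1)/(|\mathcal L||\mathcal R|)\le5h/n^2$.

The sets $\mathcal L$, $\mathcal R$ and the complement of $\{i\}\cup B$ each have at most $t$ users, and each sees $W$. Hence all exchanges within a side are safe, and so is the exchange of $i$ with a fixed $j\in B$. For $u\in\mathcal L$ and $v\in\mathcal R$, we have $(u\,v)=(u\,i)(v\,j)(i\,j)(v\,j)(u\,i)$.

*Case $t<n/2$.* Choose uniform $t$-subsets $\mathcal L'\subseteq\mathcal L$ and $\mathcal R'\subseteq\mathcal R$. Hide every crossing link that does not join $\mathcal L'$ to $\mathcal R'$. A link is hidden with probability at most $(n-2t)/\lfloor n/2\rfloor\le3(n-2t)/n$.

Both $\mathcal L'$ and $\mathcal R'$ see $W$. A user $i$ outside their union can therefore be safely exchanged with anyone, and $(u\,v)=(u\,i)(i\,v)(u\,i)$ for $u,v\ne i$.

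*Two servers.* Hide all crossing links of a uniform user $i\in\mathcal L$. Each is hidden with probability at most $3/n$, and the free link is never hidden. The right side sees $W$, and so does the left side without $i$. Again $i$ can be safely exchanged with anyone. ∎

To embed slots in the original problem, choose $k$ disjoint teams of $\nu$ users on each side. Encode the payload $Y_j$ as a $\nu$-tuple of items, and give this tuple to the $j$-th team on side $\sigma_j$. All other users hold the default item $N$. Flipping $\sigma_j$ then takes at most $5\nu$ safe exchanges, so Lemmas 3.2 and 3.3 give the following.

**Proposition 3.1.** *Suppose that, on such inputs, an expected $\pi$ fraction of the payloads can be decoded from the output of an $(\epsilon,\delta)$-anonymous protocol. If*
$$0<\theta\le\tfrac14e^{-5\nu\epsilon}\big(\pi-5\nu e^{5\nu\epsilon}\delta\big)\qquad\text{and}\qquad M\ge(e/(2\theta))^4,$$
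*then the cost is at least $\frac1{20}\omega\theta k\log M$.*

In particular, suppose that $\epsilon=0$, $\delta\le1/(10n)$, $\pi\ge1/2$ and $M\ge2^{18}$. Since $\nu\le n/2$, we may take $\theta=1/16$, which gives
$$b\ge\frac{\omega k\log M}{320}.\tag{1}$$

#### 3.2.3 Proof of Theorem 3.2

Take $s_0=2^{50}$, with no attempt to optimize it, and set
$$k=\max\Big\{1,\Big\lfloor\frac{\min\{s,N\}}{s_0}\Big\rfloor\Big\},\quad A=\Big\lfloor\frac{N-1}k\Big\rfloor,\quad C=\Big\lfloor\sqrt{\frac s{256k}}\Big\rfloor,\quad u=\Big\lfloor\frac n{2kC}\Big\rfloor.$$
These are positive integers, and $u\ge n/(4kC)$. Reserve $k$ disjoint blocks of $A$ non-default items, and use teams of size $\nu=Cu$.

A payload is a pair $(a,z)\in[A]\times[C]$, so $M=AC$. In slot $j$, it is encoded by giving the $a$-th item of block $j$ to $zu$ team members and the default item to the rest.

Distinct payloads give count vectors on block $j$ at Euclidean distance at least $u$. Decode each slot by choosing the count vector nearest to $n\widehat{\boldsymbol\psi}$ on its block. A mistake requires squared count error at least $u^2/4$ on that block. Since $\Delta\le2/s$, the expected number of mistakes is at most
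$$\frac{4n^2\Delta}{u^2}\le\frac{128k^2C^2}s\le\frac k2.$$
Thus we may take $\pi=1/2$.

Put $\kappa=\max\{s,N\}/k\ge2^{50}$. From $A\ge N/(4k)$ and $C\ge\sqrt{s/k}/32$, we get $M\ge\sqrt\kappa/128$. Hence $M\ge2^{18}$ and $\log M\ge\frac13\log\kappa$. Moreover,
$$\Lambda\le\min\{s,N\}\log\frac{e(s+N)}{\min\{s,N\}}\le2s_0k\log(2e\kappa)=O(k\log M).$$
The theorem now follows from (1). ∎

**Remark.** Taking $k=1$ in (1) extends the bound to other statistics. Let $f$ be a function of the histogram that takes $M\ge2^{18}$ values while all users in $\mathcal R$ hold the default item. A $(0,1/(10n))$-anonymous protocol that computes $f$ with probability at least $1/2$ has cost at least $\omega\log M/320$.

For example, consider sums of elements from a finite subset of an abelian group. There are at most $M^3$ possible sums, because $n\le3\lfloor n/2\rfloor$. The cost is therefore governed by the description length of the sum, however sparse the individual inputs are.

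### 3.3 Weaker Privacy Requirements

#### 3.3.1 Bounded Leakage about Ownership

The adaptive sampling of [1] trades a bounded leak for efficiency. We next limit what bounded leakage can save for a shuffler. Say that a protocol *delivers with probability $p$* if it outputs a list with the following property. For every input and every user, with probability at least $p$, the list contains her item and contains only items that some user holds. This covers shufflers that sometimes fail, as well as histograms of a rate-$p$ sample.

**Theorem 3.3.** *Suppose that $\delta\le pe^{-5\epsilon}/10$ and $N/n\ge2^{14}e^{20\epsilon}/p^4$. Every $(\epsilon,\delta)$-anonymous protocol that delivers with probability $p$ has cost at least*
$$\frac1{480}\,\omega\,p\,e^{-5\epsilon}\,n\log\frac Nn.$$

*Proof.* Take $\nu=1$ and $k=\lfloor n/2\rfloor\ge n/3$. Give each slot its own block of $M=\lfloor(N-1)/k\rfloor\ge N/n$ non-default items, and let the payload be an item of that block. Decode it as a listed item of the block, so that $\pi\ge p$. Apply Proposition 3.1 with $\theta=pe^{-5\epsilon}/8$, using $(4e)^4<2^{14}$. ∎

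**Corollary 3.1.** *Let $n$ be sufficiently large, $\ell\ge2\log n$, $n/2\le t\le n-2$ and $0\le\delta\le1/10$. The optimal total private communication of a $(0,\delta)$-anonymous protocol that publishes $n$ messages of $\ell$ bits is $\Theta(n^3\ell/(n-t))$. In the two-server variant, it is $\Theta(n^2\ell)$.*

*Proof.* Put $N=2^\ell$ and $\Delta=0$. Then $\Lambda=\Theta(n\ell)$ and $\Lambda\ge n\log n$. Apply Theorem 3.1 with $\delta=0$, and Theorem 3.3 with $\epsilon=0$ and $p=1$. ∎

**Remark.** Perfect anonymity and correctness give a small constant on every link. Let $n\ge4$ be even and $t=n-2$. The construction in Lemma 3.3 can then hide any single prescribed link.

Let $X_L,X_R$ be independent, uniformly random sorted tuples of $n/2$ items. Interchanging them preserves the law of $W$, so Lemma 3.1 applies with $X_R'=X_L$. It gives
$$2H(Z\mid W_0)\ge I(X_R;W\mid X_L)=H(X_R)\ge\frac n2\log\frac{2N}n.$$
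Thus *every pair of users* must exchange at least $\frac n4(\ell-\log n)$ bits in expectation on some input. A DC-net based on power sums [3] uses $n(\ell+O(1))$ bits per pair. It is therefore optimal within a factor $4+o(1)$ as $\ell/\log n\to\infty$.

#### 3.3.2 Differential Privacy Alone

A differentially private protocol cannot reliably deliver an item that only one user holds, so Theorem 3.3 says little about it. A frequent item may also have holders on both sides of a cut. We handle this by moving the cut across the users one at a time.

**Theorem 3.4.** *Let $t\ge n/2$, $m=2t+2-n$, $1\le\beta\le m/8$, $\delta\le1/n$ and $\log(N/n)\ge132\beta$. Suppose that an $(\epsilon,\delta)$-differentially private protocol estimates all counts within $\pm\beta$ with probability at least $3/4$. Suppose also that, given the public coins, everything any one user sends, posts or privately receives can always be described by $\bar b$ bits. Then*
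$$\bar b+3\ge\frac{e^{-\epsilon/2}}{3000}\sqrt{\frac m{\beta^3}}\,\log\frac Nn.$$

*Proof.* Arrange the users on a line, with *middle users* $1,\dots,m$ between two outer groups of $n-1-t$ users each. The outer users hold the default item. Reserve $k=\lfloor m/(8\beta)\rfloor\ge m/(16\beta)$ disjoint blocks of $M=\lfloor(N-1)/k\rfloor\ge N/n$ other items.

Independently choose a uniform item $Y_j$ in each block $j$, and uniform indices $J_1,\dots,J_m\in[k]$. Middle user $i$ holds $Y_{J_i}$. For the analysis, choose an independent uniform subset $P\subseteq[k]$ and put $\Gamma=(P,Y_P)$.

For $0\le i\le m$, let $V_i$ be the transcript of the cut with $i$ middle users on its left. The users to the left of user $i$ see $V_{i-1}$, and those to her right see $V_i$. Both coalitions have at most $t$ members.

For a transcript $V$ and side information $S$, let $\lambda(V\|S)$ be the product, over messages from the left side, of their conditional probabilities given $S$ and the earlier part of $V$. Define $\rho(V\|S)$ likewise for the right side. On histories of probability zero, choose the conditional distributions arbitrarily. We repeatedly use that, for fixed public coins, any product of next-message distributions for all steps sums to one over transcripts. Set
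$$\phi(V)=\log\frac{\lambda(V\|Y)}{\lambda(V\|\Gamma)}.$$

*Step 1: the two ends.* The outer users have fixed inputs. Proposition 2.1 therefore gives $\phi(V_0)=0$ and $\mathbb E\phi(V_m)=I(Y;V_m\mid\Gamma)$.

By the Chernoff bound, $Y_j$ has more than $2\beta$ holders with probability at least $3/4$. It thus has the unique largest estimate in its block with probability at least $1/2$. Independence of the $Y_j$ and Fano's inequality give
$$\mathbb E\phi(V_m)\ge\frac12\sum_jI(Y_j;V_m)\ge\frac k4(\log M-2).\tag{2}$$

*Step 2: a user whose item is known.* Fix $i$, and let $\mathbb E'$ denote expectation conditioned on $J_i\in P$, an event of probability $1/2$. We claim that
$$\mathbb E'[\phi(V_i)-\phi(V_{i-1})]\le1.\tag{3}$$

Compare the conditioned experiment with a modified one, in which the users left of $i$ are replaced by a machine that sends messages according to $\lambda(V_{i-1}\|\Gamma)$. On $(P,Y)$ and the joint view of all remaining users, the likelihood ratio of the two experiments is $2^{\phi(V_{i-1})}$, by Proposition 2.1.

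On $(P,Y,V_i)$, the ratio is $\lambda'/\widetilde\lambda$, where $\lambda'$ and $\widetilde\lambda$ are the left products for $V_i$ given $(P,Y)$ in the respective experiments. Data processing for relative entropy gives
$$\mathbb E'\log(\lambda'/\widetilde\lambda)\le\mathbb E'\phi(V_{i-1}).$$
Since $J_i\in P$, the function $\widetilde\lambda$ depends on $(P,Y)$ only through $\Gamma$; for empty $P$, define it by any strategy. Summing products of next-message distributions gives
$$\mathbb E'\frac{\lambda(V_i\|Y)}{\lambda'}\le1,\qquad \mathbb E'\frac{\widetilde\lambda}{\lambda(V_i\|\Gamma)}\le2\,\mathbb E\frac{\widetilde\lambda}{\lambda(V_i\|\Gamma)}\le2.$$
The three ratios multiply to $2^{\phi(V_i)}$, so Jensen's inequality proves (3).

*Step 3: deleting one user's messages.* Delete from $V_{i-1}$ or $V_i$ everything that user $i$ sends, posts or privately receives. The same transcript $W$ remains in both cases. For $V\in\{V_{i-1},V_i\}$ and $S\in\{Y,\Gamma\}$, put
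$$x=\log\frac{\lambda(V\|S)}{\lambda(W\|S)},\qquad y=\log\frac{\rho(V\|S)}{\rho(W\|S)}.$$
Then $x+y=\log\Pr[V\mid W,S]\le0$.

Fix $S$ and the public coins. For each of the at most $2^{\bar b}$ values of the deleted messages, the sum of $\lambda(W\|S)\rho(V\|S)$ over $W$ is at most one. Hence $\mathbb E2^{-x}\le2^{\bar b}$, and similarly $\mathbb E2^{-y}\le2^{\bar b}$. Markov's inequality gives $\Pr[|x|>\bar b+z]\le2^{1-z}$, so $(\mathbb Ex^2)^{1/2}\le\bar b+3$. Subtracting the two choices of $S$ yields
$$\big(\mathbb E(\phi(V)-\phi(W))^2\big)^{1/2}\le2(\bar b+3).\tag{4}$$

*Step 4: privacy.* For either choice of $V$, let $\alpha_j=\Pr[J_i=j\mid V,Y]$. A guess drawn from this posterior equals $J_i$ with probability $\mathbb E\sum_j\alpha_j^2$. Differential privacy bounds this probability by $\zeta^2:=e^\epsilon/k+\delta\le32e^\epsilon\beta/m$.

The difference $f=\phi(V)-\phi(W)$ is a function of $(V,Y,P)$, and $P$ is independent of $(V,Y,J_i)$. By Cauchy–Schwarz and (4),
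$$|\mathbb Ef-\mathbb E'f|=\Big|\mathbb E\Big[f\cdot\Big(1-2\sum_{j\in P}\alpha_j\Big)\Big]\Big|\le2(\bar b+3)\zeta,$$
because the inner bracket is a sum of the $\alpha_j$ with independent uniform signs.

Apply this to both choices of $V$ and combine it with (3). We obtain $\mathbb E[\phi(V_i)-\phi(V_{i-1})]\le1+4(\bar b+3)\zeta$. Summing over $i$ and using (2) gives
$$4(\bar b+3)\zeta\ge\frac{\log M-2}{64\beta}-1\ge\frac{\log M}{128\beta}.$$
Substituting the bound on $\zeta$ completes the proof. ∎

*Discussion.* For $\epsilon\le1$, a trusted curator achieves $\beta=O(\log(1/\delta)/\epsilon)$ on any domain by thresholding noisy counts [11]. Take constant $\epsilon$, inverse-polynomial $\delta$, $t\ge0.51n$ and sufficiently long items. Matching the curator then requires $\widetilde\Omega(\sqrt n)\cdot\log N$ bits from some user. We do not claim that this bound is tight.

## 4 Performance Comparison

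Our comparison is analytical. Table 1 gives the cost per user at the error $\Delta=\Theta(1/n)$ that $\mathtt{DPDS}$ has with a constant sampling probability. The cost of $\mathtt{DPDS}$ itself is $\Theta(nN\log n)$.

**Table 1.** Optimal cost of $(0,n^{-2})$-anonymous estimation, by Theorems 3.1 and 3.2.

| Coalition | Domain | Private bits per user |
|---|---|---|
| $t=n-2$ | $2\le N\le\sqrt n$ | $\Theta(nN\log n)$ |
| $t=n-2$ | $N\ge n^2$ | $\Theta(n^2\log N)$ |
| $n/2\le t\le0.9n$ | $\log n\le N\le\sqrt n$ | $\Theta(N\log n)$ |
| $n/2\le t\le0.9n$ | $N\ge n^2$ | $\Theta(n\log N)$ |
| One of two servers and $t\ge n/2$ | $N\ge n^2$ | $\Theta(n\log N)$ |

The first row shows that $\mathtt{DPDS}$ is already optimal for small domains under maximal collusion. The other rows show exactly how much can be saved elsewhere.

An honest majority changes the picture. If $t/n$ is a constant below $1/2$, a small random committee can evaluate a sorting network by general secure computation [10]. This standard construction shuffles with $\log N\cdot\operatorname{polylog}(n/\delta)$ bits per user on average. By Corollary 3.1, the cost at $t=\lceil n/2\rceil$ is larger by a factor of nearly $n$.

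## 5 Related Work

**Secure frequency estimation.** The closest result is due to Chen, Özgür, Cormode and Bharadwaj [4]. They prove that each user's message must be as long as the entropy of the histogram, with a rate-distortion version for approximate recovery. Their users send masked inputs to one server, with masks supplied in advance. They note that shufflers or multiple servers might avoid the cost. Our bounds concern private communication in arbitrary interactive protocols. They cover implementations of shufflers and two servers, and they capture the dependence on $t$.

**Anonymous communication.** Sun [5] shows that, for a single anonymous sender over parallel channels, every user needs one transmitted bit and one key bit per message bit. Corollary 3.1 shows that $n$ simultaneous senders cannot amortize such a cost, even interactively. We know of no earlier proof of this statement. Computational assumptions do permit savings, through pseudorandom masks [7], onion routing [6] or distributed point functions [16].

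**Communication in secure computation.** Chor and Kushilevitz [14] count messages for addition with a fixed communication pattern. Beimel, Nissim and Omri [8] give an analogue for differential privacy. Damgård, Larsen and Nielsen [15] prove bit lower bounds for specially constructed functions, and their honest-majority bound has the same factor $1/(n-2t)$ as ours.

**Sampling and aggregation.** The output privacy provided by sampling is studied in [1], [12] and is separate from the anonymity considered here. Algorithm 1 combines the sampling of [1], random linear compression of histograms as in [4], and packed sharing [9], which is used for aggregation in [13]. Our contribution is the lower bounds.

**Proof techniques.** Splitting the parties into two coalitions goes back to [17]. Lemma 3.1 is an entropy version, allowing hidden messages, of the cut-and-paste property in [18]. Switching between inputs that a party cannot distinguish appears in [19], and conditional copies appear in [20]. The potential in Theorem 3.4 is a form of directed information [21].

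## 6 Conclusion

We determined the communication needed to estimate frequencies anonymously, with unconditional security, when at least half of the users may collude with the server. Up to constants and a small additive term, each user pays $n/(n-t)$ times the description length of the sampled histogram. Sampling with packed secret sharing is therefore optimal, and so is the DC-net under maximal collusion. For large domains, bounded leakage about ownership changes only the constant. The exact cost under differential privacy alone remains open, and for $t<n/2$ we have proved only the lower bound.

## References

[1] M. Yang, I. Tjuawinata, K.-Y. Lam, T. Zhu and J. Zhao, "Fair and differentially private distributed frequency estimation," arXiv:2104.05974, 2021.

[2] D. Chaum, "The dining cryptographers problem: Unconditional sender and recipient untraceability," *J. Cryptology*, 1988.

[3] T. Ruffing, P. Moreno-Sanchez and A. Kate, "P2P mixing and unlinkable Bitcoin transactions," *NDSS*, 2017.

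[4] W.-N. Chen, A. Özgür, G. Cormode and A. Bharadwaj, "The communication cost of security and privacy in federated frequency estimation," *AISTATS*, 2023.

[5] H. Sun, "The capacity of anonymous communications," *IEEE Trans. Inf. Theory*, 2019.

[6] S. D. Gordon, J. Katz, M. Liang and J. Xu, "Spreading the privacy blanket: Differentially oblivious shuffling for differential privacy," *ACNS*, 2022.

[7] K. Bonawitz *et al.*, "Practical secure aggregation for privacy-preserving machine learning," *CCS*, 2017.

[8] A. Beimel, K. Nissim and E. Omri, "Distributed private data analysis: On simultaneously solving how and what," *CRYPTO*, 2008; arXiv:1103.2626.

[9] M. Franklin and M. Yung, "Communication complexity of secure computation," *STOC*, 1992.

[10] M. Ben-Or, S. Goldwasser and A. Wigderson, "Completeness theorems for non-cryptographic fault-tolerant distributed computation," *STOC*, 1988.

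[11] A. Korolova, K. Kenthapadi, N. Mishra and A. Ntoulas, "Releasing search queries and clicks privately," *WWW*, 2009.

[12] A. Bharadwaj and G. Cormode, "Sample and threshold differential privacy: Histograms and applications," *AISTATS*, 2022.

[13] T. Jahani-Nezhad, M. A. Maddah-Ali, S. Li and G. Caire, "SwiftAgg+: Achieving asymptotically optimal communication loads in secure aggregation for federated learning," *IEEE J. Sel. Areas Commun.*, 2023.

[14] B. Chor and E. Kushilevitz, "A communication-privacy tradeoff for modular addition," *Inf. Process. Lett.*, 1993.

[15] I. Damgård, K. G. Larsen and J. B. Nielsen, "Communication lower bounds for statistically secure MPC, with or without preprocessing," *CRYPTO*, 2019.

[16] D. Boneh, E. Boyle, H. Corrigan-Gibbs, N. Gilboa and Y. Ishai, "Lightweight techniques for private heavy hitters," *IEEE S&P*, 2021.

[17] B. Chor and E. Kushilevitz, "A zero-one law for Boolean privacy," *SIAM J. Discrete Math.*, 1991.

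[18] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.

[19] D. Data, V. M. Prabhakaran and M. M. Prabhakaran, "Communication and randomness lower bounds for secure computation," *IEEE Trans. Inf. Theory*, 2016.

[20] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, 1998.

[21] J. L. Massey, "Causality, feedback and directed information," *ISITA*, 1990.
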